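# Polynomial lookahead beyond the stability threshold. Asymptotically sharp tradeoff between rate and limit noise on quadratic problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial Lookahead (PDM) makes $k$ steps of SGD with a constant step size and restarts from a convex combination of the iterates. Beliakov found its smallest limit noise on a one-dimensional quadratic. We determine how far this result extends to quadratics with spectrum in $[\mu,L]$ and i.i.d. additive noise. All step sizes are allowed, including those for which SGD diverges.

As $k$ and $L/\mu$ tend to infinity, PDM can be $S$ times faster than tuned gradient descent for any fixed $S>1$. The least factor by which its limit noise must then exceed the one-dimensional optimum is $(S+1/S)/2$. In the low-noise regime, where $k\to\infty$ first, the least factor is $S+\sqrt{1+S^2}$. Both factors are approached with step sizes above $2/L$ and weights built from squares of Legendre functions. If PDM must converge globally on all smooth strongly convex functions, even in one dimension, its speed-up is at most $1+o(1)$ as $k,L/\mu\to\infty$.

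## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^d} f(x),\tag{1}$$

where $f$ is $L$-smooth and $\mu$-strongly convex, and gradients are observed with noise of variance at most $\sigma^2$. Stochastic gradient descent (SGD) with a small fixed step size $\gamma$ converges linearly down to a positive limit noise. Averaging the iterates can lower this noise (Polyak and Juditsky (1992)). Lookahead (Zhang et al. (2019)) restarts SGD every $k$ steps from a combination of the first and last iterates.

Beliakov (2022) allowed any convex combination of the iterates and called the method Polynomial Lookahead, or Polynomial Dynamic Modification (PDM). He considered a one-dimensional quadratic, say of curvature $\mu$, on which one cycle contracts the error by a factor $t$. He showed that the smallest limit noise is

$$V_1=\frac{\sigma^2}{\mu^2k}\,\frac{1-t}{1+t},\tag{2}$$

and that it is attained when $\frac{1-t}{1+(k-1)t}\le\gamma\mu\le1$. With a single known curvature, every rate is available. For an ill-conditioned problem the rate is the main difficulty. We ask whether PDM can be faster than tuned SGD there, and how close to (2) it can then stay.

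For stable step sizes the known results on speed are negative. Convex combinations do not improve the worst-case rate of a symmetric linear contraction (Barré et al. (2020), Remark 3.3). They also do not improve the worst case of gradient descent with $\gamma\le1/L$ on smooth convex functions (Luner and Grimmer (2024)).

The known speed-ups use other mechanisms. These include signed weights (Scieur et al. (2017); Agarwala (2026)) and varying step sizes (Young (1953); Altschuler and Parrilo (2023)). The tradeoff between rate and noise for momentum methods was studied by Van Scoy and Lessard (2021). Multistage momentum methods combine the optimal orders of both (Aybat et al. (2019)), so the losses proved below are specific to PDM.

We keep the step size constant and the weights nonnegative, but let the step size exceed $2/L$. To our knowledge, the resulting tradeoff has not been determined before.

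Our lower bounds combine the Bernstein–Walsh growth argument with the inequality $|p(z)|\le p(|z|)$ for polynomials with nonnegative coefficients. The role of this inequality in potential theory was studied by Bergweiler and Eremenko (2015). Our constructions obtain nonnegative coefficients from the Legendre addition theorem. This idea comes from Weinstein's (1991) proof of the Bieberbach conjecture and is closely related to the inequality of Askey and Gasper (1976).

## 2. Problem setup and assumptions

Let $0<\mu<L$ and $\kappa=L/\mu$.

**Assumption 1.** $f\in F^2_{\mu,L}$, that is, $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f\preceq LI$.

**Assumption 2.** The oracle returns $\nabla F(x)=\nabla f(x)+\xi$. The vectors $\xi$ at different calls are i.i.d., with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$, where $\sigma>0$.

A slow iteration $\phi_\tau\mapsto\phi_{\tau+1}$ of PDM costs $k$ gradients. Consider the worst case over all quadratics and noises satisfying the assumptions. Let $t$ be the worst noiseless contraction factor of $\|\phi_\tau-x^*\|$ per slow iteration. When $t<1$, let $V^*$ be the worst value of $\lim_\tau\mathbb E\|\phi_\tau-x^*\|^2$. Define the *speed-up* and the *efficiency* by

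$$S=\frac{\kappa}{2k}\ln\frac1t,\qquad \eta=\frac{V_1}{V^*}.$$

Tuned gradient descent has $k=1$ and $t=\frac{\kappa-1}{\kappa+1}$, so $S=1+O(\kappa^{-2})$. We always have $\eta\le1$, and $\eta=1$ means that (2) is attained.

In Section 4 we prove three results for quadratics.

- For $2/(L+\mu)\le\gamma<1/\mu$, the best rate per gradient as $k\to\infty$ is $\exp\big(-2\operatorname{arsinh}\frac{\sqrt{\gamma L-1}}{\kappa-1}\big)$ (Theorem 4.4).
- As $k,\kappa\to\infty$, the best efficiency at a fixed speed-up $S>1$ is $2S/(1+S^2)$ (Theorem 4.6).
- If $k\to\infty$ at a fixed, sufficiently large $\kappa$, the best efficiency at speed-up $S>0$ is $\sqrt{1+S^2}-S$, up to an additive error $3/\sqrt{\kappa-1}$ (Theorem 4.10).

In Section 5 we show that the speed-up disappears for large $k$ and $\kappa$ if global convergence is required on all of $F^2_{\mu,L}$.

## 3. Polynomial Dynamic Modification

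The parameters are a step size $\gamma>0$, an integer $k\ge1$, and weights $a_0,\dots,a_k\ge0$ with sum $1$.

> **Algorithm 1.** One slow iteration of PDM
>
> $\theta_0=\phi_\tau$
>
> **for** $i=1,\dots,k$: $\quad\theta_i=\theta_{i-1}-\gamma\nabla F(\theta_{i-1})$
>
> $\phi_{\tau+1}=\sum_{i=0}^ka_i\theta_i$

We call $p(z)=\sum a_iz^i$ an *admissible* polynomial. It is the generating function $\mathbb Ez^N$ of a random index $N$ with $\mathbb P(N=i)=a_i$. Put

$$h=\gamma\mu,\qquad c=1-h,\qquad M=\gamma L-1,\qquad \nu=\begin{cases}\dfrac{2\sqrt M}{1+M},&M\ge1,\\[2mm]1,&M<1.\end{cases}$$

The eigenvalues of a gradient step lie in $[-M,c]$, and the step is unstable when $M>1$. Note that $1+M=\kappa h$ and $\nu\le2/\sqrt{1+M}$.

For a polynomial, $\|\cdot\|$ denotes the Euclidean norm of its coefficients. This equals its normalized $L^2$ norm on the unit circle. Define

$$D_z(\zeta)=\frac{p(\zeta)-p(z)}{\zeta-z}=\sum_{i=1}^kd_i(z)\zeta^{i-1},\qquad d_i(z)=\sum_{j\ge i}a_jz^{j-i},$$

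with $d_i=0$ for $i>k$. The following is Lemma 4.3 of Beliakov (2022), applied in each eigendirection.

**Lemma 3.1.** *We have $t=\max_{[-M,c]}|p|$. If $t<1$, then*

$$V^*=\gamma^2\sigma^2\max_{z\in[-M,c]}\frac{\|D_z\|^2}{1-p(z)^2}.$$

*Proof.* Put $x^*=0$. Along an eigenvector of the Hessian with eigenvalue $\lambda$, set $z=1-\gamma\lambda$. Then

$$\phi_{\tau+1}=p(z)\phi_\tau-\gamma\sum_{i=1}^kd_i(z)\xi_i.$$

The limiting second moment is $\gamma^2\|D_z\|^2/(1-p(z)^2)$ times the noise variance in this direction. These variances sum to at most $\sigma^2$, and all of the variance can be placed in the worst direction. □

## 4. Quadratic problem

### 4.1. Auxiliary lemmas

For $0<r\le M$, choose $\psi\in(0,\pi/2]$ with $\cos\psi=\frac{M-r}{M+r}$, and put

$$w_r(z)=1+\frac{\sin^2\psi}{2}\Big(\frac zr+\frac rz-2\Big).$$

On the circle $|z|=r$ we have $w_r(re^{i\vartheta})=\cos^2\psi+\sin^2\psi\cos\vartheta$. Thus the circle is mapped onto $[\cos2\psi,1]$. The segment $[-M,-r]$ is mapped onto $[-1,\cos2\psi]$. For real $z\ge r$,

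$$w_r(z)=\cosh g_r(z),\qquad g_r(z)=2\operatorname{arsinh}\frac{\sqrt M\,(z-r)}{(M+r)\sqrt z}.\tag{3}$$

**Lemma 4.1.** *Let $0<r\le M$, and let $p$ be admissible of degree at most $k$. If $|p|\le C$ on $[-M,r]$, then $p(z)\le Ce^{kg_r(z)}$ for $z\ge r$.*

*Proof.* The coefficients are nonnegative, so $|p|\le p(r)\le C$ on the circle $|z|=r$. Hence $|p|\le C$ on the boundary of

$$\Omega=\{|z|>r\}\setminus[-M,-r].$$

The function $w_r$ is an affine image of the Joukowski map, and it sends $\Omega$ conformally onto $\mathbb C\setminus[-1,1]$. Let $W=w_r+\sqrt{w_r^2-1}$, with the branch $|W|>1$. It is analytic in $\Omega$, has a simple pole at infinity, and $|W|\to1$ at the boundary.

The maximum principle on $\Omega\cup\{\infty\}$ gives $|p/W^k|\le C$. Finally, $W(z)=e^{g_r(z)}$ for $z\ge r$. □

The next lemma shows that a convergent method with $h<1$ puts little weight on indices well above $\nu k$.

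**Lemma 4.2.** *Suppose $t<1$.*

1. $\ln(1/t)\le2k/\sqrt{\kappa-1}$.
2. *If $h<1$, then $\mathbb Ee^{vN}\le\exp\big(2k\nu\sinh(v/2)\big)$ for $v\ge0$.*
3. *If $h\ge1$, then $\mathbb Ez^N\le t\exp\big(2k\sqrt{z/(\kappa-1)}\big)$ for $z\ge1$.*

*Proof.* For $z\ge1$ put

$$u=\frac{z-c}{M+c}=\frac{z-1+h}{h(\kappa-1)}.$$

The extremal property of the Chebyshev polynomial $T_k$ gives $p(z)\le tT_k(1+2u)\le te^{2k\sqrt u}$. Taking $z=1$ proves part 1. If $h\ge1$, then $u\le z/(\kappa-1)$, which proves part 3.

For $M<1$, part 2 follows from $N\le k$. For $M\ge1$ and $h<1$, we have $|p|\le t$ on $[-M,c]$ and $0\le p\le1$ on $[c,1]$. Apply Lemma 4.1 with $r=C=1$. By (3),

$$g_1(e^v)=2\operatorname{arsinh}\big(\nu\sinh(v/2)\big)\le2\nu\sinh(v/2).\qquad\square$$

### 4.2. Rate of convergence

Let $P_k$ be the Legendre polynomial and $P_k^j$ the associated Legendre functions. We use three classical facts (Whittaker and Watson (1927), Chapter XV). The first is that $|P_k|\le1=P_k(1)$ on $[-1,1]$. The second is the addition theorem:

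$$P_k(\cos^2\psi+\sin^2\psi\cos\vartheta)=\sum_{j=0}^kb_j\cos j\vartheta,\tag{4}$$

$$b_0=P_k(\cos\psi)^2,\qquad b_j=2\frac{(k-j)!}{(k+j)!}P_k^j(\cos\psi)^2\quad(j\ge1).$$

The third is Laplace's formula:

$$P_k(\cosh g)=\frac1\pi\int_0^\pi(\cosh g+\sinh g\cos\vartheta)^k\,d\vartheta.$$

**Lemma 4.3.** *Let $0<r<1$, $r\le M$ and $g=g_r(1)$. Let $A_{k,r}$ be the admissible polynomial with weights proportional to $b_jr^{-j}$. Then*

$$|A_{k,r}|\le16\sqrt{1+kg}\,e^{-kg}\quad\text{on }[-M,r].$$

*Proof.* Put $B(\zeta)=\sum b_j\zeta^j$, so that $A_{k,r}(z)=B(z/r)/B(1/r)$. The $b_j$ are nonnegative, and (4) at $\vartheta=0$ shows that they sum to $1$. Thus $|B|\le1$ on the unit disc. Moreover,

$$B(z/r)+B(r/z)=2P_k(w_r(z)),\tag{5}$$

because both sides are Laurent polynomials and they agree on $|z|=r$.

For $z\in[-M,-r]$ we have $w_r(z)\in[-1,1]$ and $|r/z|\le1$, so (5) gives $|B(z/r)|\le3$. For $z\in[-r,r]$ we have $|B(z/r)|\le1$.

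It remains to bound the normalization. Since $B(1/r)\ge B(r)$, identity (5) at $z=1$ gives $B(1/r)\ge P_k(\cosh g)$. By the weighted arithmetic–geometric mean inequality,

$$\cosh g+\sinh g\cos\vartheta=e^g\cos^2\tfrac\vartheta2+e^{-g}\sin^2\tfrac\vartheta2\ge e^{g\cos\vartheta}\ge e^{g-g\vartheta^2/2}.$$

Restricting Laplace's integral to $\vartheta\le(1+kg)^{-1/2}$ gives

$$P_k(\cosh g)\ge\frac{e^{kg}}{\pi\sqrt{e(1+kg)}}.$$

The lemma follows from $3\pi\sqrt e<16$. □

**Theorem 4.4.** *Let $t_k(\gamma)$ be the minimum of $t$ over the weights. If $\gamma\le2/(L+\mu)$, then $t_k(\gamma)=c^k$. If $2/(L+\mu)\le\gamma<1/\mu$, then*

$$e^{-kg}\le t_k(\gamma)\le16\sqrt{1+kg}\,e^{-kg},\qquad g=2\operatorname{arsinh}\frac{\sqrt{\gamma L-1}}{\kappa-1}.$$

*Proof.* In the first case $[-M,c]\subset[-c,c]$. Every admissible polynomial has $p(c)\ge c^k$, and $p(z)=z^k$ gives $t=c^k$.

In the second case $0<c\le M$, and (3) gives $g_c(1)=g$. Lemma 4.1 with $r=c$ gives $1=p(1)\le te^{kg}$. The upper bound is Lemma 4.3 with $r=c$. □

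Thus, for fixed $\gamma L>2$ and large $\kappa$, averaging the divergent iterates gives a speed-up of about $\sqrt{\gamma L-1}$.

### 4.3. Limit noise

Write $q=p(c)$ and $u_+=\max(u,0)$. The next lemma bounds the efficiency by the fraction of fast iterations whose noise is effectively averaged.

**Lemma 4.5.** *Suppose $t<1$. For integers $0\le l<n$,*

$$\eta\,\big(\mathbb Ec^{(N-n)_+}-\mathbb Ec^{(N-l)_+}\big)^2\le(1-q)^2\,\frac{n-l}{k}.\tag{6}$$

*If $h\ge1$, then for integers $n\ge0$,*

$$\eta\,\big(1-q-\mathbb P(N>n)\big)^2\le(1-q)^2\,\frac{n+1}{k}.\tag{7}$$

*In particular, $l=0$ and $n=k$ in (6) give $\eta\le1$.*

*Proof.* Use Lemma 3.1 at $z=c$, together with $\frac{1-t}{1+t}\le\frac{1-q}{1+q}$. This gives

$$\eta\,h^2\|D_c\|^2\le(1-q)^2/k.$$

Summing geometric progressions, we get

$$h\sum_{i=l+1}^nd_i(c)=\mathbb Ec^{(N-n)_+}-\mathbb Ec^{(N-l)_+}.$$

Now (6) follows from the Cauchy–Schwarz inequality. For $l=0$ the same identity reads

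$$h\sum_{i=1}^nd_i(c)-c\,d_{n+1}(c)=\mathbb P(N\le n)-q.$$

If $h\ge1$, then $|c|\le h$, and Cauchy–Schwarz gives (7). □

**Theorem 4.6.** *Fix $S_0>1$. Consider any sequence of condition numbers and PDM parameters with $k\to\infty$, $\kappa\to\infty$ and $\liminf S\ge S_0$. Then*

$$\limsup\eta\le\frac{2S_0}{1+S_0^2}.$$

*Equality holds for some such sequence with $\gamma L=1+S_0^2$.*

*Proof.* Eventually $S\ge1$ and $\kappa\ge2$, so

$$1-q\ge1-t\ge1-e^{-2/\kappa}\ge1/\kappa.\tag{8}$$

Fix $0<\varepsilon<1/2$. Passing to subsequences, it is enough to treat two cases.

*Case $h\ge1$.* Take $n+1=\lceil\varepsilon k\rceil$ and $z=\sqrt\kappa$. Lemma 4.2 and Markov's inequality give

$$\mathbb P(N>n)\le\kappa^{-\varepsilon k/2}\exp\big(2k\kappa^{1/4}/\sqrt{\kappa-1}\big)=o(1/\kappa).$$

By (7) and (8), $\limsup\eta\le\varepsilon$. Hence $\eta\to0$.

*Case $h<1$.* By Theorem 4.4, step sizes $\gamma\le2/(L+\mu)$ have $S\le1+o(1)$, and larger ones have $S\le\sqrt M\,\kappa/(\kappa-1)$. Therefore $\liminf\sqrt M\ge S_0$. In particular, eventually $M>1$, and

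$$\limsup\nu\le\frac{2S_0}{1+S_0^2}.$$

Put $v=\varepsilon\ln(1+M)$ and $n=\lceil k\nu e^{v/2}+\varepsilon k\rceil$. We have $u_+\le e^{vu}/v$ and $2\sinh(v/2)\le ve^{v/2}$. Lemma 4.2 then gives

$$(1+M)\,\mathbb E(N-n)_+\le\frac{(1+M)^{1-\varepsilon^2k}}{\varepsilon\ln2}\longrightarrow0.$$

By (8), $h=(1+M)/\kappa\le(1+M)(1-q)$. Bernoulli's inequality now yields

$$\mathbb Ec^{(N-n)_+}-q\ge1-q-h\,\mathbb E(N-n)_+\ge(1-q)(1-o(1)).$$

Inequality (6) with $l=0$ gives

$$\limsup\eta\le\limsup\nu(1+M)^{\varepsilon/2}+\varepsilon.$$

Since $\nu\le2(1+M)^{-1/2}$, the quantity $\nu\big((1+M)^{\varepsilon/2}-1\big)$ tends to zero with $\varepsilon$, uniformly in $M\ge1$. This proves the inequality.

*Attainment.* Put $M=S_0^2$ and fix $\varepsilon>0$. Take $p=A_{k,r}$ and let $m=\mathbb EN$. Jensen's inequality gives $r^m\le p(r)$. By (3), $g_r(1)/\ln(1/r)\to\nu$ as $r\uparrow1$. By Lemma 4.3, we can therefore fix $r$ close to $1$ and then an arbitrarily large $k$ such that

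$$m\ge(\nu-\varepsilon)k,\qquad |p|\le\tfrac12\ \text{ on }[-M,r].$$

Keep $p$ and $\gamma L=1+M$ fixed and let $\kappa\to\infty$, so that $c\uparrow1$. Since $p$ increases on $[r,1]$, eventually $t=p(c)=1-mh+O(h^2)$. Hence

$$S\longrightarrow\frac{(1+M)m}{2k}\ge S_0-\frac{\varepsilon(1+M)}2.$$

The ratio $\|D_z\|^2/(1-p(z)^2)$ is bounded on $[-M,r]$ and increases to infinity on $[r,1)$. So the maximum in Lemma 3.1 is eventually attained at $z=c$, and

$$\eta=\frac{(1-t)^2}{kh^2\|D_c\|^2}\longrightarrow\frac{m^2}{k\sum_{i\ge1}\mathbb P(N\ge i)^2}\ge\frac mk\ge\nu-\varepsilon.$$

Here $\nu=2S_0/(1+S_0^2)$. A diagonal sequence with $\varepsilon\to0$ completes the proof. □

### 4.4. Low-noise regime

The methods just constructed have $t$ close to $1$. Suppose instead that $\mu$, $L$, $\sigma$ and the required speed-up are fixed, and the desired limit noise tends to zero. Since $\eta\le1$, this forces $k\to\infty$ and hence $t\to0$. The early iterates must then be discarded as well. The relevant quantities are

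$$\Phi_M(S)=\nu-\frac{2S}{1+M},\qquad\Phi(S)=\sqrt{1+S^2}-S.$$

We begin with a lower bound on the noise that holds for finite $k$.

**Lemma 4.7.** *Let the PDM parameters be arbitrary, and let $0<\omega\le1/2$ satisfy $t^\omega<1/2$. Then*

$$(1-2t^\omega)^2\,\eta\le\Big(\Phi_M\big((1-2\omega)S\big)\Big)_++\frac3{\sqrt{\kappa-1}}+\frac1k.$$

*Proof.* First let $h\ge1$ and $n=\lfloor3k/\sqrt{\kappa-1}\rfloor$. Lemma 4.2 with $z=e^2$ and Markov's inequality give $\mathbb P(N>n)\le t$. Since $1-q\ge1-t\ge1/2$, we obtain

$$1-q-\mathbb P(N>n)\ge(1-q)(1-2t).$$

The claim follows from (7) and $t\le t^\omega$.

Now let $h<1$. Put $X=\ln(1/t)$ and

$$l=\Big\lfloor\frac{(1-\omega)X}{\ln(1/c)}\Big\rfloor,\qquad n=\Big\lfloor\frac{2k\nu\sinh(h/2)+\omega X}{h}\Big\rfloor.$$

The choice of $l$ gives

$$\mathbb Ec^{(N-l)_+}\le c^{-l}p(c)\le t^\omega.$$

Lemma 4.2 with $v=h$ gives

$$\mathbb Ec^{(N-n)_+}\ge\mathbb P(N\le n)\ge1-t^\omega.$$

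The function $j\mapsto\mathbb Ec^{(N-j)_+}$ is nondecreasing, so $n>l$. Since $0\le q<1$, inequality (6) gives

$$(1-2t^\omega)^2\eta\le(n-l)/k.$$

For $0<h<1$ we have $2\sinh(h/2)\le h(1+h^2/20)$ and $1/\ln(1/c)\ge1/h-1$. Therefore

$$\frac{n-l}{k}\le\nu-(1-2\omega)\frac X{kh}+\frac{\nu h^2}{20}+\frac Xk+\frac1k.$$

Here $X/(kh)=2S/(1+M)$. Also $\nu h^2\le2h^{3/2}/\sqrt\kappa\le2/\sqrt\kappa$, and $X/k\le2/\sqrt{\kappa-1}$ by Lemma 4.2. Substituting these bounds proves the lemma. □

To match this bound we need a replacement for the uniform average, whose polynomial is exponentially large at $-M$ when $M>1$.

**Lemma 4.8.** *Fix $M>1$. There are admissible polynomials $Q_n$ of degree at most $n$ such that*

$$|Q_n|\le3\ \text{ on }[-M,1],\qquad\limsup_{n\to\infty}n\|Q_n\|^2\le\frac1\nu.$$

*Proof.* Let $U_n$ be the Chebyshev polynomial of the second kind. Its generating function $(1-2xs+s^2)^{-1}$ is the square of the generating function of the Legendre polynomials. Hence $U_n=\sum_{j=0}^nP_jP_{n-j}$.

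A product of cosine polynomials with nonnegative coefficients again has nonnegative coefficients. So (4) gives

$$\frac{U_n(w_1(e^{i\vartheta}))}{n+1}=\sum_{j=0}^n\beta_j\cos j\vartheta,\qquad\beta_j\ge0.$$

Put $Q_n(z)=\sum\beta_jz^j$. On $[-1,1]$ we have $|U_n|\le n+1=U_n(1)$. Thus $Q_n(1)=1$. As in (5),

$$Q_n(z)+Q_n(1/z)=\frac{2U_n(w_1(z))}{n+1},$$

and it follows in the same way that $|Q_n|\le3$ on $[-M,1]$.

Write $w_1(e^{i\vartheta})=\cos\chi$, where $\sin(\chi/2)=\nu\sin(\vartheta/2)$. By Parseval's identity,

$$\|Q_n\|^2\le\frac2{\pi(n+1)^2}\int_0^\pi\frac{\sin^2((n+1)\chi)}{\sin^2\chi}\,d\vartheta.$$

Since $\nu<1$, the angle $\chi$ stays away from $\pi$. For fixed $\delta>0$, the integral over $[\delta,\pi]$ is therefore bounded independently of $n$.

On $[0,\delta]$ we change the variable to $\chi$. The derivative $d\vartheta/d\chi$ tends to $1/\nu$ as $\vartheta\to0$, and Fejér's integral is

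$$\int_0^{\pi/2}\frac{\sin^2((n+1)\chi)}{\sin^2\chi}\,d\chi=\frac{(n+1)\pi}2.$$

Letting $n\to\infty$ and then $\delta\to0$ proves the claim. □

**Lemma 4.9.** *Fix $M>1$, $\kappa>1+M$ and $0<S_0<\sqrt M$. Let $\gamma=(1+M)/L$. For all large $k$ there are weights with $S\ge S_0$, and for these weights*

$$\liminf_{k\to\infty}\eta\ge\Phi_M(S_0).$$

*Proof.* Here $0<c<1$. Put $k_1=\lceil kS_0/\sqrt M\rceil$ and $n=k-k_1-1$, and define

$$p(z)=\frac{1+z}2\,p_1(z),\qquad p_1=A_{k_1,c}\,Q_n.$$

This polynomial is admissible and has degree at most $k$. Let $g$ be as in Theorem 4.4. By Lemmas 4.3 and 4.8, on $[-M,c]$ we have

$$|p_1|\le\varepsilon_k:=48\sqrt{1+k_1g}\,e^{-k_1g},\qquad|p|\le M\varepsilon_k.$$

The inequality $\operatorname{arsinh}u\ge u/\sqrt{1+u^2}$ gives

$$g\ge\frac{2\sqrt M}{\sqrt{(\kappa-1)^2+M}}>\frac{2\sqrt M}\kappa.$$

Hence $t\le e^{-2kS_0/\kappa}$ for large $k$, which means $S\ge S_0$.

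We now bound the noise on the whole spectrum. Admissible polynomials have modulus at most $1$ on the unit circle, so $\|p\|\le\|p_1\|\le\|Q_n\|$.

If $0\le z\le c$, then $|p(z)|\le\varepsilon_k$ and $|\zeta-z|\ge h$ for $|\zeta|=1$. Thus

$$\|D_z\|\le(\|Q_n\|+\varepsilon_k)/h.\tag{9}$$

If $-M\le z<0$, write

$$D_z(\zeta)=\frac{p_1(\zeta)}2+\frac{1+z}2\cdot\frac{p_1(\zeta)-p_1(z)}{\zeta-z}.$$

On the unit circle $|\zeta-z|\ge|1+z|$. Hence $\|D_z\|\le\|Q_n\|+\varepsilon_k$, and (9) holds again because $h<1$.

Lemma 3.1 now gives

$$V^*\le\frac{\sigma^2}{\mu^2}\cdot\frac{(\|Q_n\|+\varepsilon_k)^2}{1-t^2}.$$

Both $t$ and $\varepsilon_k$ are exponentially small in $k$. By Lemma 4.8,

$$\liminf\eta\ge\nu\lim\frac nk=\nu\Big(1-\frac{S_0}{\sqrt M}\Big)=\Phi_M(S_0).\qquad\square$$

**Theorem 4.10.** *Fix $S_0>0$ and $\kappa>1+\Phi(S_0)^{-2}$. Let $\eta_k$ be the supremum of the efficiency over all step sizes and weights with $k$ fast iterations and $S\ge S_0$. Then*

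$$\Phi(S_0)\le\liminf_{k\to\infty}\eta_k\le\limsup_{k\to\infty}\eta_k\le\Phi(S_0)+\frac3{\sqrt{\kappa-1}}.$$

*The first inequality is obtained with $\gamma L=1+\big(S_0+\sqrt{1+S_0^2}\big)^2$. For methods with $\gamma\le2/L$, the last inequality holds with $(1-S_0)_+$ in place of $\Phi(S_0)$.*

*Proof.* For $S\ge0$, the number $\Phi=\Phi(S)$ satisfies $1/\Phi-\Phi=2S$. Hence, for $M\ge1$,

$$\Phi(S)-\Phi_M(S)=\frac{\Phi\cdot\big(\sqrt M-1/\Phi\big)^2}{1+M}\ge0.\tag{10}$$

For $M\le1$ we have $\Phi_M(S)\le1-S\le\Phi(S)$.

All methods under consideration have $t\le e^{-2kS_0/\kappa}$, and $\Phi$ is positive and decreasing. Both upper bounds follow from Lemma 4.7 by letting $k\to\infty$ and then $\omega\to0$.

For the first inequality, take $\sqrt M=1/\Phi(S_0)$. This exceeds both $1$ and $S_0$, and it gives equality in (10). Now apply Lemma 4.9. □

### 4.5. Summary

In the low-noise regime with large $\kappa$, roughly the first $2Sk/(\gamma L)$ fast iterations are spent on forgetting the initial point. Roughly the last $(1-\nu)k$ are spent on cancelling the unstable directions. Only the noise of the iterations in between is averaged. A longer step shortens the first part and lengthens the last, and (10) gives the best balance.

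For example, suppose that PDM must match the rate of tuned SGD, so that $S_0=1$. Let $k\to\infty$ and then $\kappa\to\infty$. With stable step sizes the efficiency tends to zero. With $\gamma=(4+2\sqrt2)/L$ it reaches $\sqrt2-1$, and no step size or weights do better.

## 5. Strongly convex case

In this section gradients are exact. Call the parameters of PDM *safe* if the slow iterates converge to the minimizer for every $f\in F^2_{\mu,L}$ on $\mathbb R$ and every starting point. We keep the definitions of $t$ and $S$. Quadratics belong to $F^2_{\mu,L}$, so the worst-case rate on this class is no better than $t$.

**Lemma 5.1.** *Let $\kappa\ge4$, $M>1$ and $R=(1+M)/2$. Safe parameters satisfy*

$$p(R)<7+\frac8{M-1}.$$

*Proof.* Put $r=R^2/M$. Then $1\le r<R<M$ and $r\ge\gamma L/4\ge\gamma\mu$. So the curvatures $(1+r)/\gamma$ and $(1+R)/\gamma$ lie in $[\mu,L]$. Write $p(R)=E+O$, where $E$ and $O$ collect the even and odd powers of $R$.

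Convergence on the quadratic of curvature $(1+R)/\gamma$ requires

$$E-O=p(-R)>-1.\tag{11}$$

Next take the function equal to $(1+r)x/\gamma$ for $x\ge0$ and to $Lx$ for $x\le0$. Convolve it with a smooth even probability density supported in $(-1,1)$, and let $f'$ be the result. Then $f\in F^2_{\mu,L}$ and its minimizer lies in $(-1,1)$. The convolution changes nothing for $|x|\ge1$.

A gradient step on $f$ sends $x\ge1$ to $-rx$, and sends $x\le-1$ to $-Mx$. Starting from $x\ge1$, the fast iterates are therefore

$$\theta_{2j}=R^{2j}x,\qquad\theta_{2j+1}=-\frac RM\,R^{2j+1}x.$$

So the slow iteration multiplies $x$ by $E-(R/M)O$. If this factor were at least $1$, the slow iterates would stay in $[1,\infty)$. Hence

$$E-\frac RM\,O<1.\tag{12}$$

Subtracting (11) from (12) gives $O<2M/(M-R)$. Using (12) once more,

$$p(R)<1+\Big(1+\frac RM\Big)O<1+\frac{2(M+R)}{M-R}=7+\frac8{M-1}.\qquad\square$$

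**Theorem 5.2.** *Let $\kappa>40$. For every step size and every $k$, safe parameters satisfy*

$$S\le\frac\kappa{\kappa-40}\,\max\Big\{\frac{20}k,\ 1+\frac{4+\log_2k}k\Big\}.$$

*Proof.* Let $R=(1+M)/2$, so that $h=2R/\kappa$.

First suppose $M\ge3$. Then $R\ge2$ and $|c|\le R$, and Lemma 5.1 gives $p(R)<11$. Therefore

$$1-t\le|1-p(c)|\le h\sum_{i\ge1}a_i(1+R+\dots+R^{i-1})=\frac{2R}\kappa\cdot\frac{p(R)-1}{R-1}\le\frac{40}\kappa.$$

Thus $\ln(1/t)\le40/(\kappa-40)$, which gives the first term of the maximum.

Now suppose $M<3$. Put $m=\mathbb EN\le k$ and $u=M-1$. We claim that

$$um\le8+2\log_2k.$$

This is clear if $u\le8/k$. Otherwise $8/k<u<2$, and $R=1+u/2\ge2^{u/2}$. Jensen's inequality and Lemma 5.1 give

$$2^{um/2}\le R^m\le p(R)<7+k\le8k,$$

which proves the claim.

It follows that $\gamma Lm=(2+u)m\le2k+8+2\log_2k$. Since $h<4/\kappa$, we have $c>0$, and Jensen's inequality gives $t\ge p(c)\ge c^m$. Hence

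$$\ln\frac1t\le\frac{mh}{1-h}\le\frac{2k+8+2\log_2k}{\kappa-4}.$$

This gives the second term of the maximum. □

## 6. Conclusion

For PDM with nonnegative weights on quadratics with i.i.d. additive noise, we found the asymptotic cost of a fixed speed-up $S>1$ over tuned gradient descent. As $k,\kappa\to\infty$, the limit noise must exceed the one-dimensional optimum (2) by the factor $(S+1/S)/2$. If $k\to\infty$ first, the factor is $S+\sqrt{1+S^2}$. Both factors are sharp over all step sizes and weights.

The constructions assume exact arithmetic, since the fast iterates can grow like $(\gamma L-1)^k$ before they are averaged. They describe the limits of the method and are not proposed for practical use. Theorem 5.2 shows that, for large $k$ and $\kappa$, such speed-ups are incompatible with global convergence on the whole smooth strongly convex class. The exact tradeoff for $S$ of order $\sqrt\kappa$ remains open.

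## References

A. Agarwala. High dimensional theory of two-phase optimizers. arXiv:2603.26954, 2026.

J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv:2309.07879, 2023.

R. Askey and G. Gasper. Positive Jacobi polynomial sums, II. *American Journal of Mathematics*, 98:709–737, 1976.

N. S. Aybat, A. Fallah, M. Gürbüzbalaban, and A. Ozdaglar. A universally optimal multistage accelerated stochastic gradient method. In *Advances in Neural Information Processing Systems*, 2019.

M. Barré, A. Taylor, and A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.

A. Beliakov. *Polynomial lookahead. Reformulation of convex optimization problems in terms of hessian*. Graduation work, Saint-Petersburg State University, 2022.

W. Bergweiler and A. Eremenko. Distribution of zeros of polynomials with positive coefficients. *Annales Academiae Scientiarum Fennicae Mathematica*, 40:375–383, 2015.

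A. Luner and B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

D. Scieur, A. d'Aspremont, and F. Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.

B. Van Scoy and L. Lessard. The speed–robustness trade-off for first-order methods with additive gradient noise. arXiv:2109.05059, 2021.

L. Weinstein. The Bieberbach conjecture. *International Mathematics Research Notices*, 1991(5):61–64, 1991.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*. 4th edition, Cambridge University Press, 1927.

D. Young. On Richardson's method for solving linear systems with positive definite matrices. *Journal of Mathematics and Physics*, 32:243–255, 1953.

M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: k steps forward, 1 step back. arXiv:1907.08610, 2019.
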